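# Sharp Regret Bounds for MADGRAD with Momentum and Unbounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a regret bound for unmodified MADGRAD that allows momentum, arbitrary weights, unbounded gradients and any product of intervals as the domain. Its two leading terms have the exact worst-case constants. With unit weights and fixed momentum, not knowing the largest gradient size $G$ costs an additive $T^{1/3}G^{4/3}$ per coordinate. No algorithm with leading terms of the same form can improve this order. On general closed convex sets in $\mathbb R^D$, the unmodified method has no such bound. A running-maximum floor repairs it at a cost of order $D^{1/9}T^{5/9}G^{4/3}$, which is again optimal. As a consequence, the last iterate of unmodified MADGRAD converges at rate $T^{-1/2}$ under a fourth-moment condition, and no lower moment suffices.

## 1 Introduction

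MADGRAD (Defazio and Jelassi [2022]) is a dual averaging method in the AdaGrad family (Duchi et al. [2011]), with weighted gradients, momentum and a cube-root denominator. Its published guarantee concerns a modified update that must be given a gradient bound. Manjunath proposed to remove this requirement through Follow-the-Regularized-Leader (FTRL) analysis, and left momentum as an open problem. The bound stated there is of order $T^{7/6}$ for unit weights and unit gradients. In that setting we obtain $\frac34T^{2/3}+O(T^{1/3})$ per coordinate for a fixed comparator, and we also settle the case with momentum.

The closest general result is for the square root. Let $\nu$ be the sum of squared gradients in one coordinate and $G$ their largest magnitude. For SOLO FTRL, Orabona and Pál [2018] prove regret at most
$$\left(\tfrac12u^2+2.75\right)\sqrt\nu+3.5\sqrt{T-1}\,G,$$
and they apply this coordinatewise on product sets. Orseau and Hutter [2021] change the algorithm to reduce the last term on easy data, but its worst-case order is the same.

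Our analysis covers every root $p\in(0,\frac12]$. At $p=\frac12$ it gives $(\frac12u^2+1)\sqrt\nu+(1+\sqrt T)G$. For $p<\frac12$ the penalty is of order $T^p$, below the worst-case leading order $T^{1-p}$.

A separate line of work designs algorithms with better dependence on $\|u\|$ in the leading term. These either pay a term cubic in $\|u\|$ (Cutkosky [2019a], Mhammedi and Koolen [2020]) or use a supplied scale (Cutkosky and Mhammedi [2024], Zhao et al. [2026]). Their guarantees are incomparable with ours and do not apply to MADGRAD.

Section 2 defines the algorithm. Section 3 proves the regret bounds, the matching lower bounds, and the consequences for stochastic optimization.

## 2 Algorithm Details

### 2.1 MADGRAD as FTRL

Let $K\subseteq\mathbb R^D$ be closed and convex. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=\langle x,Ax\rangle$, and $\circ$ for the entrywise product.

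**Algorithm 1: MADGRAD with root $p$ and floor $\theta$**

*Input:* $x_0\in K$, weights $\lambda_t>0$, momentum parameters $c_t\in(0,1]$, $p\in(0,\frac12]$, and $\epsilon,\theta\ge0$.

Set $x_1=z_1=x_0$, $s_0=\nu_0=0$ and $M_0=0$. For $t=1,\dots,T$, play $x_t$, receive $g_t$, and set
$$
\begin{aligned}
&s_t=s_{t-1}+\lambda_tg_t,\qquad \nu_t=\nu_{t-1}+\lambda_t\,g_t\circ g_t,\qquad M_t=\max\{M_{t-1},\lambda_t\|g_t\|^2\},\\
&a_{t,d}=\nu_{t,d}^p+\epsilon+\theta M_t^p,\qquad A_t=\operatorname{diag}(a_t),\\
&z_{t+1}=\operatorname*{argmin}_{x\in K}\left\{\langle s_t,x\rangle+\tfrac12\|x-x_0\|_{A_t}^2\right\},\\
&x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.
\end{aligned}
$$

Unmodified MADGRAD is the case $p=\frac13$, $\theta=0$, $K=\mathbb R^D$. In the settings of our upper bounds, $a_{t,d}=0$ forces $s_{t,d}=0$, and we then take $z_{t+1,d}=x_{0,d}$.

Put
$$\bar\lambda=\max_{t\le T}\lambda_t,\qquad \tau=\max_{t\le T}\frac1{c_t},\qquad M_{T,d}=\max_{t\le T}\lambda_tg_{t,d}^2 .$$
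Thus $\tau=1$ means no momentum. We bound
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\lambda_t\langle g_t,x_t-u\rangle .$$
For nondecreasing weights this also controls the unweighted regret, because our bounds hold at every horizon and
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle=\frac{\mathrm{Regret}_T(u)}{\lambda_T}+\sum_{t<T}\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)\mathrm{Regret}_t(u).$$

### 2.2 Scaling and the Cube Root

Take $\epsilon=0$ and $K=\mathbb R^D$. Multiplying all gradients by $k>0$ multiplies $x_t-x_0$ by $k^{1-2p}$. So the iterates are scale-free only for $p=\frac12$. For other roots, the natural requirement is homogeneity: if $u-x_0$ is also multiplied by $k^{1-2p}$, the regret is multiplied by $k^{2-2p}$. Every term of our regret bounds scales in this way.

## 3 Theory

The point $z_t$ is computed before $g_t$ enters the denominator, so a large $g_t$ can meet a step size that is far too large. Defazio and Jelassi avoid this by adding $\lambda_{t+1}G^2$ under the root. Momentum makes the problem worse, since $z_t$ continues to affect the plays for about $\tau$ rounds.

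The shape of $K$ also matters. Take $p=\frac13$, $\lambda_t=c_t=1$, $\epsilon=\theta=0$ and $x_0=0$. Let $K$ be the line spanned by $(\sigma,1)$, where $\sigma\ge1$. The gradient $g_1=(-\sigma^{-3},-1)$ gives $x_2=\frac12(1+\sigma^{-2})(\sigma,1)$. Then $g_2=(1,0)$ gives $\mathrm{Regret}_2(0)\ge\sigma/2$, although all gradient entries lie in $[-1,1]$. Hence Manjunath's bound cannot hold on every closed convex set as stated. We treat products of intervals first, and then use the floor for general sets.

### 3.1 Proof of the Regret Bound with Momentum

We make two reductions, used in the lemmas and in the proofs of Theorems 1 and 2.

First, we may assume $\epsilon>0$, with $A_0=\epsilon I$. For fixed gradients, the iterates and the bounds in both theorems are continuous as $\epsilon\downarrow0$.

Second, replace every point $x$ by $(x-x_0)/\sqrt{\bar\lambda}$. Put $\ell_t=\lambda_tg_t/\sqrt{\bar\lambda}$, redefine $s_t=\sum_{i\le t}\ell_i$, and leave $\nu_t,M_t,A_t$ unchanged. The update keeps its form with $x_0=0$. The regret is divided by $\bar\lambda$ and becomes $\sum_t\langle\ell_t,x_t-u\rangle$. Moreover,
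$$\ell_{t,d}^2\le\nu_{t,d}-\nu_{t-1,d},\qquad \sum_{i\le t}|\ell_{i,d}|\le\sqrt{T\nu_{t,d}},\qquad \|\ell_t\|\le L_t:=\sqrt{M_t}.\tag{1}$$
Write $M=M_T$, $L=L_T$ and $\beta=1-1/\tau$. We assume $M>0$, since otherwise the regret is zero.

**Proposition 1** (standard; compare Orabona and Pál [2018, Proposition 2])**.** *Let $0\in K$ and $A\succ0$. Let $\Phi(s,A)=\min_{x\in K}\{\langle s,x\rangle+\frac12\|x\|_A^2\}$, with minimizer $z=z(s,A)$. Then:*

1. *For $x\in K$, $\langle s+Az,x-z\rangle\ge0$. Equivalently, $\langle s,x\rangle+\frac12\|x\|_A^2\ge\Phi(s,A)+\frac12\|x-z\|_A^2$.*
2. $\|z(s+\ell,A)-z\|_A\le\|\ell\|_{A^{-1}}$.
3. $\Phi(s+\ell,A)\ge\Phi(s,A)+\langle\ell,z\rangle-\frac12\|\ell\|_{A^{-1}}^2$.
4. $-\frac12\|s\|_{A^{-1}}^2\le\Phi(s,A)\le0$.

The first lemma separates each update into a change of regularizer and a gradient step. It expresses momentum through a discounted sum of future gradients.

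**Lemma 1.** *Let $A_0\preceq\dots\preceq A_T$ be any positive diagonal matrices. Let $z_{t+1}=z(s_t,A_t)$, and let $x_t$ follow the momentum recursion from $x_1=z_1=0$. Define*
$$
\begin{aligned}
&y_t=z(s_{t-1},A_t),\qquad \delta_t=z_t-y_t,\qquad \Delta_t=\Phi(s_{t-1},A_t)-\Phi(s_{t-1},A_{t-1}),\\
&m_t=\sum_{j=t+1}^T\ell_j\prod_{i=t+1}^j(1-c_i),\qquad h_t=\ell_t+m_t,\qquad J_t=\langle h_t,\delta_t\rangle-\Delta_t,\\
&\omega_t=\max_d\Big(1-\frac{a_{t-1,d}}{a_{t,d}}\Big),\qquad S=\sum_{t=1}^T\|\ell_t\|_{A_t^{-1}}^2 .
\end{aligned}
$$
*Then, for all $u\in K$,*
$$\mathrm{Regret}_T(u)\le\tfrac12\|u\|_{A_T}^2+\tfrac12S+\sum_t\langle m_t,y_t-z_{t+1}\rangle+\sum_tJ_t.\tag{2}$$
*If $\omega_t=0$, then $J_t=0$. Otherwise,*
$$\Delta_t\ge\frac{\|\delta_t\|_{A_{t-1}}^2}{2\omega_t}.\tag{3}$$
*If $D=1$, then*
$$J_t\le\Big(\frac1{a_{t-1}}-\frac1{a_t}\Big)\int_0^{|h_t|}\min\{r,|s_{t-1}|\}\,dr.\tag{4}$$

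*Proof.* See A.1.

**Lemma 2.** *For the matrices of Algorithm 1, $S\le\frac1{1-p}\sum_d\nu_{T,d}^{1-p}$. Also, for $0<a_0\le\dots\le a_T$ and any nondecreasing $\phi$,*
$$\sum_t\Big(\frac1{a_{t-1}}-\frac1{a_t}\Big)\phi(a_{t-1})\le\int_{a_0}^{a_T}\frac{\phi(a)}{a^2}\,da.$$

*Proof.* See A.2.

**Lemma 3.** *In the setting of Lemma 1, let $D=1$ and $|\ell_t|\le L$. Then*
$$\mathrm{Regret}_T(u)\le\tfrac12a_Tu^2+\left(\tau-\tfrac12\right)S+\tau^2L^2/a_0.$$

*Proof.* See A.3.

For $\tau=1$, the last term is the familiar cost of a positive initial denominator (see, for example, Li et al. [2022]). It diverges as $\epsilon\to0$. The main theorem removes this dependence.

**Theorem 1.** *Let $K$ be a product of closed intervals, possibly unbounded, and let $\theta=0$. For all $\epsilon\ge0$, all weights, momentum parameters and gradients, and all $u\in K$,*
$$\mathrm{Regret}_T(u)\le\sum_{d=1}^D\left[\frac{\nu_{T,d}^p+\epsilon}{2}(u_d-x_{0,d})^2+\frac{2\tau-1}{2(1-p)}\,\bar\lambda\,\nu_{T,d}^{1-p}+\kappa\,\bar\lambda\,M_{T,d}^{1-p}\right],$$
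*where $\kappa=3\tau^{2-2p}T^p$. If $\tau=1$, one may take $\kappa=\frac{1+T^p}{2(1-p)}$.*

For the cube root, the last two terms are $\frac34(2\tau-1)\bar\lambda\nu_{T,d}^{2/3}+3\tau^{4/3}T^{1/3}\bar\lambda M_{T,d}^{2/3}$.

*Proof.* The coordinates decouple, so take $D=1$. Then $z_{t+1}$ is the projection of $-s_t/a_t$ onto $K$. Put
$$H=\tau L,\qquad \alpha=(H^2/T)^p,\qquad\text{so that}\qquad H^2/\alpha=\tau^{2-2p}T^pM^{1-p}.$$
Whenever $\nu_t\le H^2/T$, (1) and $p\le\frac12$ give
$$\sum_{i\le t}|\ell_i|\le H,\qquad \frac{|s_t|}{a_t}\le\sqrt T\Big(\frac{H^2}{T}\Big)^{1/2-p}=\frac H\alpha.\tag{5}$$

*Case 1: $\nu_T\le H^2/T$.* By (5), $|x_t|\le H/\alpha$ for all $t$, so $\sum_t\ell_tx_t\le H^2/\alpha$. Also,
$$-s_Tu\le\tfrac12a_Tu^2+\frac{s_T^2}{2a_T}\le\tfrac12a_Tu^2+\frac{H^2}{2\alpha}.$$
Adding these proves the bound.

*Case 2: $\nu_T>H^2/T$.* Let $n$ be the first index with $\nu_n>H^2/T$. We compare with auxiliary iterates $\tilde z_t,\tilde x_t$ that use the same $\ell_t$ and the denominators $\tilde a_t=\max\{a_t,\alpha\}$. Since $\tilde a_T=a_T$, $\tilde a_t\ge a_t$ and $\tilde a_0\ge\alpha$, Lemma 3 bounds their regret by
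$$\tfrac12a_Tu^2+\left(\tau-\tfrac12\right)S+H^2/\alpha.$$

For $t>n$ we have $\tilde z_t=z_t$. For $t\le n$, nonexpansiveness of the projection and (5) give $|z_t-\tilde z_t|\le H/\alpha$. Hence $|x_t-\tilde x_t|$ is at most $H/\alpha$ for $t\le n$, and at most $\beta^{t-n}H/\alpha$ for $t\ge n$. It follows that
$$\sum_t\ell_t(x_t-\tilde x_t)\le\frac H\alpha\Big(\sum_{t<n}|\ell_t|+L\sum_{t\ge n}\beta^{t-n}\Big)\le\frac{2H^2}{\alpha}.$$
Lemma 2 now gives the bound with $\kappa=3\tau^{2-2p}T^p$.

*The sharper constant for $\tau=1$.* Here $m_t=0$ and $|h_t|\le L_t$. Extend the integral in (4) to $[0,L_t]$ and split it at $L_{t-1}$.

1. The lower part contributes at most $\frac12(1/a_{t-1}-1/a_t)M_{t-1}$. We have $M_{t-1}\le\min\{M,a_{t-1}^{1/p}\}$, so Lemma 2 bounds the sum over $t$ by
$$\frac12\int_0^\infty\frac{\min\{M,a^{1/p}\}}{a^2}\,da=\frac{M^{1-p}}{2(1-p)}.$$
2. In the upper part, $\min\{r,|s_{t-1}|\}\le r^{1-2p}|s_{t-1}|^{2p}\le r^{1-2p}T^pa_{t-1}$. The sum over $t$ is therefore at most
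$$T^p\sum_t\int_{L_{t-1}}^{L_t}r^{1-2p}\,dr=\frac{T^pM^{1-p}}{2(1-p)}.$$

Insert these in (2) and apply Lemma 2. □

The horizon enters only through the middle inequality of (1). In coordinate $d$ it can therefore be replaced by the number of rounds with $g_{t,d}\ne0$.

### 3.2 Proof of the Regret Bound on Arbitrary Convex Sets

**Theorem 2.** *Let $K$ be any closed convex set containing $x_0$, and let $\theta>0$. For all $\epsilon\ge0$, all weights, momentum parameters and gradients, and all $u\in K$,*
$$
\begin{aligned}
\mathrm{Regret}_T(u)\le{}&\frac12\|u-x_0\|_{A_T}^2+\frac{2\tau-1}{2(1-p)}\,\bar\lambda\sum_d\nu_{T,d}^{1-p}\\
&+\bar\lambda M_T^{1-p}\left[\tau^{3-2p}\,\Gamma+\frac{3\tau^2D}{\theta}\Big(1+\ln\Big(1+\frac{T^p}{\theta}\Big)\Big)\right],
\end{aligned}
$$
*where $\Gamma=D^{p^2}T^{p(2-p)}\theta^{p-1}$. For the cube root, $\Gamma=D^{1/9}T^{5/9}\theta^{-2/3}$.*

The proof splits gradients at their running maximum, an idea of Cutkosky [2019a]. As in Zhao et al. [2026], the split occurs only in the analysis. Taking the smaller of a quadratic and a linear estimate follows Orabona and Pál [2018].

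*Proof.* Let $e_t=\epsilon+\theta M_t^p$, so that $A_t\succeq e_tI$. Let $Q=\sum_t\omega_tM_{t-1}/e_{t-1}$. We estimate the two sums in (2), and then $Q$.

**1. The sum of the $J_t$.** Set $L_t=L$ for $t>T$, and let $E_t=\sum_{j\ge0}\beta^j(L_{t+j}-L_{t-1})$. Then
$$\|h_t\|\le\tau L_{t-1}+E_t,\qquad E_t\le\tau L,\qquad \sum_tE_t\le L\sum_{j\ge0}(j+1)\beta^j=\tau^2L.$$
Suppose $\omega_t>0$. Using half of (3) against each part of $\|h_t\|$, and $\omega_t\le1$, gives
$$J_t\le\frac{\tau^2\omega_tM_{t-1}}{e_{t-1}}+\min\Big\{\frac{E_t^2}{e_{t-1}},\,E_t\|\delta_t\|\Big\}.$$
By (3), Proposition 1(4), (1) and concavity,
$$e_{t-1}\|\delta_t\|^2\le2\Delta_t\le\|s_{t-1}\|_{A_{t-1}^{-1}}^2\le T\sum_d\nu_{t-1,d}^{1-p}\le D^pT^{2-p}M_{t-1}^{1-p}.$$
The minimum above is at most the geometric mean with weights $1-2p$ and $2p$, which is
$$E_t^{2-2p}\,e_{t-1}^{p-1}\left(e_{t-1}\|\delta_t\|^2\right)^p\le\Gamma E_t^{2-2p}.$$
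Here we used $M_{t-1}^p\le e_{t-1}/\theta$. Since $\sum_tE_t^{2-2p}\le(\tau L)^{1-2p}\tau^2L$, we obtain
$$\sum_tJ_t\le\tau^2Q+\tau^{3-2p}\Gamma M^{1-p}.$$

**2. The momentum sum.** Put $w_t=y_t-z_{t+1}$. Proposition 1(2) gives $\|w_t\|_{A_t}\le\|\ell_t\|_{A_t^{-1}}$, and hence $\|w_t\|\le L_t/e_t\le L^{1-2p}/\theta$.

Fix $j\ge1$ and $t\le T-j$. Let $\bar\ell$ be the projection of $\ell_{t+j}$ onto the ball of radius $L_t$ about the origin. Then
$$|\langle\ell_{t+j},w_t\rangle|\le\tfrac12\|\ell_t\|_{A_t^{-1}}^2+\tfrac12\|\bar\ell\|_{A_t^{-1}}^2+(L_{t+j}-L_t)\frac{L^{1-2p}}{\theta}.$$
We have $A_{i-1}^{-1}-A_i^{-1}\preceq(\omega_i/e_{i-1})I$, and $\|\bar\ell\|^2\le M_{i-1}$ for $i>t$. Therefore
$$\|\bar\ell\|_{A_t^{-1}}^2\le\|\ell_{t+j}\|_{A_{t+j}^{-1}}^2+\sum_{i=t+1}^{t+j}\frac{\omega_iM_{i-1}}{e_{i-1}}.$$
Summing over $t$ gives $\sum_t|\langle\ell_{t+j},w_t\rangle|\le S+j(Q/2+M^{1-p}/\theta)$. Multiplying by $\beta^j$ and summing over $j$ gives
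$$\sum_t\langle m_t,w_t\rangle\le(\tau-1)S+\tau^2\left(Q/2+M^{1-p}/\theta\right).$$

**3. The quantity $Q$.** We have $\omega_t\le\sum_da_{t-1,d}(1/a_{t-1,d}-1/a_{t,d})$. For every $d$,
$$\frac{M_{t-1}}{e_{t-1}}\le\frac{M_{t-1}^{1-p}}\theta\le\frac{M^{1-2p}}{\theta^2}\min\{a_{t-1,d},\theta M^p\}.$$
Apply Lemma 2 in each coordinate with $\phi(a)=a\min\{a,\theta M^p\}$. The resulting integrand is nonincreasing, and $a_{T,d}-a_{0,d}\le(T^p+\theta)M^p$. So
$$Q\le\frac{DM^{1-2p}}{\theta^2}\int_0^{(T^p+\theta)M^p}\min\Big\{1,\frac{\theta M^p}a\Big\}\,da=\frac{DM^{1-p}}\theta\Big(1+\ln\Big(1+\frac{T^p}\theta\Big)\Big).$$

Combining the three estimates with (2) and Lemma 2 proves the theorem. □

### 3.3 Lower Bounds

In this subsection $x_0=0$ and $\lambda_t=1$. We first show that the algorithm attains each term of Theorem 1, including the dependence on momentum.

**Theorem 3.** *Run Algorithm 1 on $K=\mathbb R$ with $\epsilon=\theta=0$ and $c_t=1/\tau$.*

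*(a) Fix $p$ and $\tau$, and let $u=u_T=O(T^{1/2-p})$. Then*
$$\sup_{|g_t|\le1}\mathrm{Regret}_T(u)\ge\frac12u^2T^p+\Big(\frac{2\tau-1}{2(1-p)}-o(1)\Big)T^{1-p}.$$

*(b) If $T\ge4\tau$, there are gradients with $M_T=1$ and $\nu_T\le3\tau$ such that*
$$\mathrm{Regret}_T(0)\ge\tfrac1{64}\tau^{2-2p}T^p-4\tau^{2-p}.$$

*Proof.* See A.4.

For $p<\frac12$, part (a) matches Theorem 1 up to $o(T^{1-p})$. In part (b), the first two terms of Theorem 1 are $O(\tau^{2-p})$. So the third term has the correct order in both $\tau$ and $T$ once $T/\tau$ is large.

Next we show that changing the algorithm does not help. The construction follows small gradients with one large gradient, a device used by Cutkosky and Boahen [2016] and Mhammedi and Koolen [2020]. The latter prove a result of the same type as part (a) below for the square root.

**Theorem 4.** *Suppose an algorithm, which may be randomized and may know $T$ and $K$, guarantees*
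$$\mathbb E\,\mathrm{Regret}_T(u)\le C_1\sum_du_d^2\left(\nu_{T,d}^p+\theta M_T^p\right)+C_2\sum_d\nu_{T,d}^{1-p}+C_3M_T^{1-p}\tag{6}$$
*for all gradient sequences and all $u\in K$, where $C_1>0$ and $C_2,C_3\ge0$.*

*(a) If $K=\mathbb R$ and $\theta=0$, then $C_2+C_3\ge T^p/(40C_1)$.*

*(b) Let $k=D-1\ge1$, and suppose $\sigma=\sqrt{(T/k)^p/\theta}$ lies in $[1,2T]$. Let $K$ be the line spanned by $v=(\sigma,k^{-1/2},\dots,k^{-1/2})$. If $C_2\le T/(48C_1)$, then*
$$C_2+C_3\ge\frac{(D-1)^{p^2}\,T^{p(2-p)}\,\theta^{p-1}}{192\,C_1}.$$

*Proof.* For (a), put $k=v=w=1$, $\hat g=2T$ and $\alpha=C_1T^p$. For (b), put
$$w=(0,k^{-1/2},\dots,k^{-1/2}),\qquad \hat g=(2T/\sigma,0,\dots,0),\qquad \alpha=3C_1(T/k)^p.$$
In both cases $\|w\|=\langle w,v\rangle=1$, $\langle\hat g,v\rangle=2T$ and $\|\hat g\|\ge1$. Consider sequences made of copies of $-w$, zeros, and at most one $\hat g$. On any such sequence, the last two terms of (6) total at most
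$$P=C_2k^pT^{1-p}+(C_2+C_3)\|\hat g\|^{2-2p}.$$

We claim that $P\ge T^2/(8\alpha)$. Suppose not. Feed $-w$ in every round and write $\mathbb Ex_t=r_tv$. For $u=rv$, the first term of (6) is at most $\alpha r^2$. In case (b) this uses $\theta(1+\sigma^2)\le2(T/k)^p$. Taking $r=T/(2\alpha)$ gives
$$\sum_tr_t\ge rT-\alpha r^2-P>\frac{T^2}{8\alpha}.$$
So there is a first round $n$ with $r_n>T/(8\alpha)$. Replace $g_n$ by $\hat g$ and all later gradients by zero. The expected regret against $0$ is then
$$2Tr_n-\sum_{t<n}r_t>\frac{T^2}{8\alpha}>P,$$
which contradicts (6). This proves the claim.

In case (a), $P\le5(C_2+C_3)T^{2-2p}$, and the result follows. In case (b), the claim reads $P\ge k^pT^{2-p}/(24C_1)$, and the first term of $P$ is at most half of this value. Hence
$$(C_2+C_3)(2T/\sigma)^{2-2p}\ge\frac{k^pT^{2-p}}{48C_1}.$$
Substituting $\sigma$ and using $2^{2-2p}\le4$ gives the result. □

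Thus the exponents of $D$, $T$ and $\theta$ in $\Gamma$ are optimal among guarantees of the form (6).

Part (b) also separates the two roots. Fix $D\ge2$, $C_1$ and $C_2$. For the square root, keeping $C_3=O(\sqrt T)$ on all convex sets forces $\theta=\Omega(\sqrt T)$. The floor is then of at least the order of every $\sqrt{\nu_{T,d}}$, which removes per-coordinate adaptivity from the comparator term. For the cube root, $\theta=1$ already gives a penalty of order $T^{5/9}=o(T^{2/3})$.

### 3.4 Convergence of the Last Iterate

Let $f:\mathbb R^D\to\mathbb R$ be convex with minimizer $x_*$. Put $R=\|x_0-x_*\|$ and $F_t=f(x_t)-f(x_*)$. Assume that the conditional mean of $g_t$ given the past lies in $\partial f(x_t)$.

We run unmodified MADGRAD with $\epsilon=0$ and the schedule of Defazio and Jelassi. In our indexing this is $\lambda_t=\gamma\sqrt t$ and $c_t=3/(2t+1)$. For their modified update, with $\|g_t\|_\infty\le G$ surely, their Theorem 1 gives error $6RG\sqrt{D/T}$ at the step size
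$$\gamma_*=R^{3/2}(TD)^{-3/4}G^{-1/2}.$$

**Theorem 5.**

*(a) If $\mathbb E|g_{t,d}|^q\le G^q$ for all $t,d$ and some $q\ge2$, then*
$$\mathbb EF_T\le0.66\,\frac{R^2G^{2/3}}{\gamma^{2/3}T}+\Big(0.86+2.25\,T^{\frac{4-q}{3q}}\Big)D\gamma^{2/3}G^{4/3}.$$
*At $\gamma=\gamma_*$ this is at most $3.8\,RG\sqrt{D/T}$ for $q=4$, and $(1.52+o(1))RG\sqrt{D/T}$ for $q>4$.*

*(b) Let $2\le q\le4$, $T\ge2$ and $D=R=G=1$. The worst-case value of $\mathbb EF_T$ over the problems in (a), minimized over $\gamma$, is $\Theta\big(T^{-\frac23(1-1/q)}\big)$. In particular, no step size attains the rate $T^{-1/2}$ when $q<4$.*

*(c) Let $f=\mathbb Ef(\cdot,\xi)$, where every $f(\cdot,\xi)$ is convex and $L_f$-smooth. Let $g_t=\nabla f(x_t,\xi_t)$ with i.i.d. $\xi_t$, and assume $\mathbb E\|\nabla f(x_*,\xi)\|^4<\infty$. Then for every fixed $\gamma_0>0$, the choice $\gamma=\gamma_0T^{-3/4}$ gives $\mathbb EF_T=O(T^{-1/2})$.*

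*Proof.* See A.5.

Part (c) includes least squares with bounded features and a finite fourth moment of the response. There no global gradient bound exists, so the modified update is not defined. For a lower bound related to (b), concerning AdaGrad under heavy-tailed noise on nonconvex problems, see Liu [2026].

## 4 Conclusion

MADGRAD needs no gradient bound, with or without momentum. On products of intervals, we determined its leading regret constants and the order of the remaining term. On general convex sets a floor is needed, and we determined its optimal cost in dimension and horizon. We have not shown that the factor $\tau^{3-2p}$ or the logarithmic term in Theorem 2 is necessary.

## References

Ashok Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019a.

Ashok Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019b.

Ashok Cutkosky and Kwabena Boahen. Online convex optimization with unconstrained domains and losses. *NIPS*, 2016.

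Ashok Cutkosky and Zakaria Mhammedi. Fully unconstrained online learning. *NeurIPS*, 2024.

Aaron Defazio and Samy Jelassi. Adaptivity without compromise: A momentumized, adaptive, dual averaged gradient method for stochastic optimization. *JMLR*, 23, 2022.

John Duchi, Elad Hazan, and Yoram Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

Xiaoyu Li, Mingrui Liu, and Francesco Orabona. On the last iterate convergence of momentum methods. *ALT*, 2022.

Zijian Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.

Shashank Manjunath. A scale-free MADGRAD regret bound. Manuscript, Boston University.

Zakaria Mhammedi and Wouter M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.

Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165(3), 2015.

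Francesco Orabona and Dávid Pál. Scale-free online learning. *Theoretical Computer Science*, 716, 2018.

Laurent Orseau and Marcus Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.

Yuheng Zhao, Andrew Jacobsen, Nicolò Cesa-Bianchi, and Peng Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

## A Appendix

### A.1 Proof of Lemma 1

The momentum recursion gives $x_j-z_j=(1-c_j)[(x_{j-1}-z_{j-1})+(z_{j-1}-z_j)]$. Unrolling it,
$$x_j-z_j=\sum_{t<j}(z_t-z_{t+1})\prod_{i=t+1}^j(1-c_i).$$
Exchanging the order of summation yields
$$
\begin{aligned}
\sum_t\langle\ell_t,x_t\rangle&=\sum_t\big[\langle\ell_t,z_t\rangle+\langle m_t,z_t-z_{t+1}\rangle\big]\\
&=\sum_t\big[\langle h_t,\delta_t\rangle+\langle\ell_t,y_t\rangle+\langle m_t,y_t-z_{t+1}\rangle\big].
\end{aligned}\tag{7}
$$
By Proposition 1(3),
$$\langle\ell_t,y_t\rangle\le\Phi(s_t,A_t)-\Phi(s_{t-1},A_{t-1})-\Delta_t+\tfrac12\|\ell_t\|_{A_t^{-1}}^2.\tag{8}$$
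Sum over $t$, and use $\Phi(0,A_0)=0$ and $\Phi(s_T,A_T)\le\langle s_T,u\rangle+\frac12\|u\|_{A_T}^2$. This proves (2).

If $\omega_t=0$, then $A_t=A_{t-1}$ and $J_t=0$. Otherwise let $B=A_t-A_{t-1}$, so that $0\preceq B\preceq\frac{\omega_t}{1-\omega_t}A_{t-1}$. Proposition 1(1) gives
$$\Delta_t\ge\tfrac12\|\delta_t\|_{A_{t-1}}^2+\tfrac12\|y_t\|_B^2.$$
Adding the optimality conditions for $z_t$ and $y_t$ gives
$$\|\delta_t\|_{A_{t-1}}^2\le\langle By_t,\delta_t\rangle\le\|y_t\|_B\sqrt{\frac{\omega_t}{1-\omega_t}}\,\|\delta_t\|_{A_{t-1}}.$$
So $\|y_t\|_B^2\ge\frac{1-\omega_t}{\omega_t}\|\delta_t\|_{A_{t-1}}^2$, which proves (3).

For $D=1$ and $\omega_t>0$, let $\rho=1/a_{t-1}-1/a_t=\omega_t/a_{t-1}$. Projection is nonexpansive, so $|\delta_t|=\rho b$ for some $b\in[0,|s_{t-1}|]$. By (3), $J_t\le\rho(|h_t|b-b^2/2)$. The maximum of $|h_t|b-b^2/2$ over this interval is the integral in (4). □

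### A.2 Proof of Lemma 2

Both claims are standard integral comparisons. By (1),
$$\frac{\ell_{t,d}^2}{a_{t,d}}\le\int_{\nu_{t-1,d}}^{\nu_{t,d}}r^{-p}\,dr,$$
and summing proves the first. For the second, the $t$-th term equals $\int_{a_{t-1}}^{a_t}\phi(a_{t-1})a^{-2}\,da$, and $\phi(a_{t-1})\le\phi(a)$ on that interval. □

### A.3 Proof of Lemma 3

Since $|h_t|\le\tau L$, (4) gives $\sum_tJ_t\le\tau^2L^2/(2a_0)$. Proposition 1(2) gives $|y_t-z_{t+1}|\le|\ell_t|/a_t$. For $j\ge1$ and $t\le T-j$,
$$\frac{|\ell_t\ell_{t+j}|}{a_t}\le\frac{\ell_t^2}{2a_t}+\frac{\ell_{t+j}^2}{2a_{t+j}}+\frac{L^2}2\Big(\frac1{a_t}-\frac1{a_{t+j}}\Big).$$
The sum over $t$ is at most $S+jL^2/(2a_0)$. We have $\sum_{j\ge1}\beta^j=\tau-1$ and $\sum_{j\ge1}j\beta^j\le\tau^2$. Therefore
$$\sum_tm_t(y_t-z_{t+1})\le(\tau-1)S+\frac{\tau^2L^2}{2a_0}.$$
Insert both estimates in (2). □

### A.4 Proof of Theorem 3

**(a)** We use gradients $g_t=\pm1$, so $a_t=t^p$ for $t\ge1$. Since $s_0=0$, we may set $a_0=1$ without changing the iterates. On $K=\mathbb R$ we have $\Phi(s,a)=-s^2/(2a)$, and (8) is an equality. Hence (7) gives
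$$
\begin{aligned}
\mathrm{Regret}_T(u)={}&\frac{a_Tu^2}2-\frac{(s_T+a_Tu)^2}{2a_T}+\sum_t\frac{\frac12+m_tg_t}{a_t}\\
&-\sum_t\Big(\frac1{a_{t-1}}-\frac1{a_t}\Big)\Big(h_ts_{t-1}+\frac{s_{t-1}^2}2\Big).
\end{aligned}
$$

Fix an integer $b\ge1$, and let $k=\lfloor|u|T^p\rfloor=O(\sqrt T)$. Divide the first $T-k$ rounds into blocks of length $b$, the last possibly shorter. Use a constant sign within each block, alternating between blocks. Finish with a block of $k$ gradients equal to $-\operatorname{sign}(u)$.

Then $|s_T+a_Tu|\le b+1$, so the second term is $O(1)$. In the last sum, the first $T-k$ rounds contribute $O(1)$, since there $|s_{t-1}|\le b$ and $|h_t|\le\tau$. The remaining rounds contribute $O(kT^{-1-p}(k+b)^2)=O(T^{1/2-p})$.

If $t$ is the $r$-th round from the end of its block, then $m_tg_t\ge\tau-1-2\tau\beta^r$. So a block starting at $t_0$ falls short of $(\tau-\frac12)\sum t^{-p}$, summed over that block, by at most $2\tau^2t_0^{-p}$. Summing over blocks,
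$$\sum_t\frac{\frac12+m_tg_t}{a_t}\ge\Big(\tau-\frac12-\frac{2\tau^2}b\Big)\frac{T^{1-p}}{1-p}-O(1).$$
Let $T\to\infty$ and then $b\to\infty$.

**(b)** Put $k=\lceil\tau\rceil\le2\tau$, $n=T-k\ge T/2\ge2\tau$, and $\eta=\tau/(8n)$. Use $n$ gradients equal to $-\eta$, followed by $k$ gradients equal to $1$. Then $M_T=1$ and $\nu_T\le3\tau$.

Let $Z=z_{n+1}=n^p(\tau/8)^{1-2p}$. For $t\le n+1$,
$$z_t=Z\Big(\frac{t-1}n\Big)^{1-p}\in\Big[Z\,\frac{t-1}n,\;Z\Big].$$
Induction gives $Z(t-\tau)/n\le x_t\le Z$ for these $t$, and so $x_{n+1}\ge Z/2$.

All later $z_t$ are at least $-k^{1-p}$. Hence $x_{n+1+j}\ge\beta^jZ/2-k^{1-p}$ for $0\le j<k$. Since $\sum_{j<k}\beta^j\ge\tau/2$,
$$\mathrm{Regret}_T(0)\ge-n\eta Z+\frac{\tau Z}4-k^{2-p}=\Big(\frac\tau8\Big)^{2-2p}n^p-k^{2-p}\ge\frac{\tau^{2-2p}T^p}{64}-4\tau^{2-p}.\qquad\square$$

### A.5 Proof of Theorem 5

We use the averaging argument of Nesterov and Shikhman [2015] and Cutkosky [2019b]. Let $\Lambda_t=\sum_{i\le t}\lambda_i$, and let $\bar g_t$ be the conditional mean of $g_t$.

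Cauchy–Schwarz gives $|z_{t+1,d}-x_{0,d}|\le\Lambda_t^{1/2}\nu_{t,d}^{1/6}$. So all gradients and iterates are square integrable; in (c) this follows by induction using smoothness. Since $0\le F_t\le\langle\bar g_t,x_t-x_*\rangle$, each $F_t$ is integrable.

We have $z_i=x_i+(1/c_i-1)(x_i-x_{i-1})$, with $c_1=1$. Convexity gives
$$\lambda_i\langle\bar g_i,z_i-x_*\rangle\ge\frac{\lambda_i}{c_i}F_i-\lambda_i\Big(\frac1{c_i}-1\Big)F_{i-1}.$$
For $i\ge2$ we have $\lambda_i(1/c_i-1)\le\lambda_{i-1}/c_{i-1}$, because $4i(i-1)\le(2i-1)^2$. Summing and taking expectations,
$$\frac{\lambda_t}{c_t}\,\mathbb EF_t\le\mathbb E\sum_{i\le t}\lambda_i\langle g_i,z_i-x_*\rangle.$$
The $z_i$ are the plays of Algorithm 1 without momentum on the realized gradients. Applying Theorem 1 pathwise with $\tau=1$ gives
$$\frac{\lambda_t}{c_t}\,\mathbb EF_t\le\sum_d\mathbb E\Big[\tfrac12(x_{*,d}-x_{0,d})^2\nu_{t,d}^{1/3}+\tfrac34\lambda_t\nu_{t,d}^{2/3}+\tfrac32\lambda_tt^{1/3}M_{t,d}^{2/3}\Big].\tag{9}$$

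**(a)** By Jensen's inequality, $\mathbb E\nu_{T,d}^r\le(G^2\Lambda_T)^r$ for $r\in\{\frac13,\frac23\}$, and
$$\mathbb EM_{T,d}^{2/3}\le\lambda_T^{2/3}(TG^q)^{4/(3q)}.$$
Let $N=\frac23\gamma T^{3/2}$. Then $\lambda_T/c_T=N(1+\frac1{2T})$, and the trapezoid rule gives $\Lambda_T\le N(1+\frac3{4T})$. Hence $\Lambda_T^rc_T/\lambda_T\le N^{r-1}$ for $0\le r\le\frac23$. Substituting in (9) gives the claim, with the constants $\frac12(\frac32)^{2/3}<0.66$, $\frac34(\frac32)^{1/3}<0.86$ and $\frac94$.

**(b)** Put $X=\gamma^{2/3}T$ and $\eta=\frac14T^{1/q-1}$. Part (a) gives $\mathbb EF_T=O(1/X+X\eta^{4/3})$, which is $O(\eta^{2/3})$ at $X=\eta^{-2/3}$.

For the lower bound we use two problems. Both have $x_0=0$, $f(x)=\mu|x+1|$ and $g_t=\xi_t\operatorname{sign}(x_t+1)$, where the $\xi_t$ are i.i.d. with mean $\mu$.

1. Let $\xi_t=T^{1/q}$ with probability $1/(2T)$, and $\xi_t=-\eta$ otherwise. Then $\mathbb E|\xi_t|^q\le1$ and $\mu\ge\eta$. With probability at least $\frac12$, the first $T-1$ draws all equal $-\eta$. On this event the iterates are nonnegative, and for $t\le T$,
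$$z_t=\eta^{1/3}\Lambda_{t-1}^{2/3}\ge\tfrac34\eta^{1/3}\gamma^{2/3}(t-1).$$
The momentum recursion maps the sequence $t-1$ to $\frac35(t-1)$, as substitution verifies. So $x_T\ge\frac9{20}\eta^{1/3}\gamma^{2/3}(T-1)$ on this event, and $\mathbb EF_T\ge X\eta^{4/3}/10$.

2. Let $\xi_t=\pm1$ with mean $\mu=\frac12\min\{1,1/X\}$, and take $\operatorname{sign}(0)=1$. Then $\nu_t=\Lambda_t$ is deterministic, and $|\mathbb Ez_{t+1}|\le\mu\Lambda_t^{2/3}\le\mu X\le\frac12$. So $\mathbb Ex_T\ge-\frac12$, and $\mathbb EF_T\ge\frac14\min\{1,1/X\}$.

If $X\ge\eta^{-2/3}$, the first problem has error at least $\eta^{2/3}/10$. Otherwise the second has error at least $\eta^{2/3}/4$.

**(c)** Let $g_t^*=\nabla f(x_*,\xi_t)$, $G^4=\mathbb E\|g_t^*\|^4$, and $W=\sum_{t\le T}\lambda_t\mathbb EF_t<\infty$. Every convex $L_f$-smooth function $\varphi$ satisfies the standard inequality
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2L_f\big(\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big).$$
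Applying it to $f(\cdot,\xi_t)$ gives $\mathbb E\|g_t-g_t^*\|^2\le2L_f\mathbb EF_t$. Hence, for $t\le T$,
$$\mathbb E\nu_{t,d}\le2G^2\Lambda_t+4L_fW,\qquad \mathbb EM_{t,d}\le2G^2\lambda_T\sqrt T+4L_fW.$$
Here $\lambda_t=\gamma_0T^{-1/4}\sqrt{t/T}$ and $\Lambda_t\le\gamma_0T^{3/4}(t/T)^{3/2}$. By (9) and Jensen's inequality, there is a constant $C$, independent of $t$ and $T$, such that
$$\frac{\lambda_t}{c_t}\,\mathbb EF_t\le C\Big[W^{1/3}+\sqrt{t/T}\,\big(T^{1/4}+T^{1/12}W^{2/3}\big)\Big].\tag{10}$$
Multiply by $c_t\le3/(2t)$ and sum over $t$:
$$W\le3C\big[W^{1/3}(1+\ln T)+T^{1/4}+T^{1/12}W^{2/3}\big].$$
One of the three terms in the bracket is at least $W/(9C)$, and each possibility gives $W=O(T^{1/4})$. Finally, take $t=T$ in (10) and divide by $\lambda_T/c_T\ge\frac23\gamma_0T^{3/4}$. This gives $\mathbb EF_T=O(T^{-1/2})$. □
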